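# Sharp Error Bounds for Stochastic Control Methods in Optimization over Probability Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the value of Qiu's stochastic control method, with $N$ particles and regularization $\varepsilon$, approaches the global minimum of a functional on the Wasserstein space. The known bound is $L_\varepsilon/(2N)+C\varepsilon\ln(1/\varepsilon)$, and it requires a classical solution of the master equation. We remove this hypothesis, assume no convexity, and replace the particle term by an $o(1/N)$ term independent of $\varepsilon$. For objectives with bounded second Lions derivatives and a minimizer supported in a fixed cube, the worst-case error has the exact order $N^{-1-\min\{1,2/d\}}+\varepsilon\ln(1/\varepsilon)$. For possibly non-differentiable objectives with interaction regularity $r$ and a $D$-dimensional regular minimizer, the particle term is $N^{-1-r/D}$, $N^{-2}\ln N$ or $N^{-2}$ according as $r<D$, $r=D$ or $r>D$, and the coefficient of $\varepsilon\ln(1/\varepsilon)$ is proportional to $d-D$. Examples show that each of the three rates occurs and that the coefficient is optimal. The main tool is a moment-preserving martingale that turns a probability measure into $N$ particles at bounded entropy cost per particle.

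## 1 Introduction

This paper studies the global optimization problem
$$\mathcal V_0=\min_{\mu\in\mathcal P_2(\mathbb R^d)}G(\mu)=G(\mu^*). \tag{1.1}$$
Throughout, $G$ is continuous for the Wasserstein distance $\mathcal W_2$, and $\mu^*$ is a fixed minimizer. The minimizer need not be unique, and $G$ need not be convex in any sense.

### 1.1 Stochastic control formulation and $N$-particle approximation

For $\mathbf x=(x_1,\dots,x_N)\in\mathbb R^{Nd}$, write $\mu^N_{\mathbf x}=\frac1N\sum_i\delta_{x_i}$. The method of Qiu [1] steers particles $dX^i_t=\theta^i_t\,dt+dW^i_t$, started at $\mathbf x$, so as to minimize
$$\mathbb E\Big[NG(\mu^N_{\mathbf X_1})+\frac\varepsilon2\sum_{i=1}^N\int_0^1|\theta^i_t|^2dt\Big],\qquad \varepsilon\in(0,e^{-1}).$$
The Cole–Hopf transformation gives the value
$$v^N_\varepsilon(0,\mathbf x)=-\varepsilon\ln\int_{\mathbb R^{Nd}}\exp\Big(-\frac N\varepsilon G(\mu^N_{\mathbf y})\Big)\gamma_{\mathbf x}(\mathbf y)\,d\mathbf y, \tag{1.2}$$
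where $\gamma_{\mathbf x}$ is the density of $\mathcal N(\mathbf x,I_{Nd})$. We take (1.2) as the definition of $v_\varepsilon^N$. The error of the method is
$$\mathcal E_{N,\varepsilon}=\frac1Nv^N_\varepsilon(0,\mathbf x)-\mathcal V_0\ \ge 0. \tag{1.3}$$

For $\mathbf x=(x_0,\dots,x_0)$, Theorem 1.2 of [1] states that
$$\mathcal E_{N,\varepsilon}\le\frac{L_\varepsilon}{2N}+C\varepsilon\ln\frac1\varepsilon. \tag{1.4}$$
It assumes that the master equation of the associated mean-field control problem has a classical solution $\mathcal V_\varepsilon$ with bounded second derivatives. The constant $L_\varepsilon$ is defined through these derivatives.

The sufficient conditions in [1, Proposition 3.2] for $L_\varepsilon$ to be bounded in $\varepsilon$ include $\partial_x\partial_\mu G\ge\kappa I_d$ with $\kappa>0$. They force $\mu^*$ to be a Dirac mass, because $x\mapsto\partial_\mu G(\mu^*)(x)$ is then injective and vanishes $\mu^*$-almost everywhere.

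### 1.2 Main results on convergence as $\varepsilon\to0$ and $N\to\infty$

Our first result assumes only that $G$ has a Lions derivative with
$$|\partial_\mu G(\mu)(x)-\partial_\mu G(\nu)(y)|\le K\big(|x-y|+\mathcal W_1(\mu,\nu)\big). \tag{1.5}$$
Integration along a segment of random variables gives (1.5) when $\partial_x\partial_\mu G$ and $\partial^2_{\mu\mu}G$ are continuous and bounded by $K$. Thus (1.5) follows from the master equation hypothesis of [1], read at $t=1$. Put
$$e_N(\mu)=\min_{\mathbf y\in\mathbb R^{Nd}}\mathcal W_2(\mu,\mu^N_{\mathbf y}),\qquad M_2(\mathbf x)=\frac1N\sum_{i=1}^N\int|y-x_i|^2\mu^*(dy).$$

**Theorem 1.1.** *Under (1.5), for all $N\ge1$, $\varepsilon\in(0,e^{-1})$ and $\mathbf x\in\mathbb R^{Nd}$,*
$$\mathcal E_{N,\varepsilon}\le\underbrace{\frac KN\,e_N(\mu^*)^2}_{\text{particle error}}+\underbrace{\frac d2\,\varepsilon\ln\frac1\varepsilon+\varepsilon\Big(1+Kd+\frac{d+M_2(\mathbf x)}2\Big)}_{\text{regularization error}}. \tag{1.6}$$
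*The particle error is at most $K\operatorname{Var}(\mu^*)/N$, and it is always $o(1/N)$.*

*Let $\mathcal G$ be the class of objectives that satisfy (1.5) with $K=1$ and have a minimizer supported in $[0,1]^d$. For $\mathbf x=0$,*
$$\sup_{G\in\mathcal G}\mathcal E_{N,\varepsilon}\asymp N^{-1-\min\{1,2/d\}}+\varepsilon\ln\frac1\varepsilon, \tag{1.7}$$
*with constants depending only on $d$.*

The second result allows non-differentiable objectives and adapts to the geometry of $\mu^*$. Its hypotheses, stated in Section 2, involve four exponents:

- $\alpha\in(0,2]$, the one-sided regularity of $G$ under displacements;
- $r>0$, the one-sided regularity of the interaction in $G$;
- $D\in(0,d]$, a covering dimension of $\operatorname{supp}\mu^*$;
- $\beta\in[0,d]$, a lower dimension of $\mu^*$.

The values $D=d$ and $\beta=0$ are admissible for every compactly supported $\mu^*$. Define
$$R_N=\begin{cases}N^{-1-r/D},&r<D,\\ N^{-2}\ln(eN),&r=D,\\ N^{-2},&r>D.\end{cases}$$

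**Theorem 1.2.** *Under Assumptions 2.1–2.3, for all $N\ge1$, $\varepsilon\in(0,e^{-1})$ and $\mathbf x\in\mathbb R^{Nd}$,*
$$\mathcal E_{N,\varepsilon}\le CKR_N+\frac{d-\beta}{\alpha}\,\varepsilon\ln\frac1\varepsilon+\varepsilon\Big(C+Ld^{\alpha/2}+\frac{M_2(\mathbf x)}2\Big). \tag{1.8}$$
*Here $L,K,m,A$ are the constants in those assumptions, and $C$ depends only on $d,m,r,D,\beta,A$.*

In particular, a smooth non-convex objective with bounded derivatives and a compactly supported minimizer has error $O(N^{-2}+\varepsilon\ln(1/\varepsilon))$ in every dimension.

A probability measure is *$D$-regular* if its mass on $B(x,h)$ is comparable to $h^D$, uniformly over $x$ in its support and $h\in(0,1]$. For such minimizers one may take $\beta=D$. A single objective can then attain both error terms at once.

**Theorem 1.3.** *Let $\alpha\in(0,2]$, $r>\alpha$ and $\mathbf x=(x_0,\dots,x_0)$. In each case below there is an objective $G$, independent of $N$ and $\varepsilon$, that is minimized by $\mu^*$, satisfies Assumptions 2.1–2.3 with $\beta=D$, and obeys*
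$$\mathcal E_{N,\varepsilon}\ge cR_N+\varepsilon\max\Big\{\frac{d-D}\alpha\ln\frac1\varepsilon-C,\ c\Big\},\qquad\varepsilon\in(0,e^{-1}), \tag{1.9}$$
*with $c,C>0$ independent of $N$ and $\varepsilon$.*

*(a) $r<D$: for every $D$-regular $\mu^*$ and every $N$.*

*(b) $r>D$: for every $D$-regular $\mu^*$ with disconnected support, and at least one of any two consecutive values of $N$.*

*(c) $r=D<d$: for a suitable $D$-regular $\mu^*$ and infinitely many $N$.*

### 1.3 Literature, contributions, and organization of the paper

**Literature.** The closest results are (1.4) and its extension to Hilbert state spaces by Cheung and Qiu [2, Theorem 4.2]. The latter also assumes a classical solution of the master equation and has a particle term $L_\varepsilon/(2N)$. Gaussian smoothing of the minimizer, which yields the coefficient $d/\alpha$, is used in [1]; see also [2, 3].

In mean-field control one estimates $v^N_\varepsilon/N-\mathcal V_\varepsilon$ for fixed $\varepsilon$. The rate $1/N$ holds for smooth value functions [4] and in the region of strong regularity [5]. Slower global rates under weaker assumptions are due to Daudin, Delarue and Jackson [6], who also use semiconcavity in $\mathcal W_1$, and to Munoz [7], who exploits correlated particles in dimension one.

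Independent sampling gives gaps of order $1/N$ for smooth functionals; see [8, 9, 10]. When the interaction passes through a finite-dimensional aggregate, Shapley–Folkman arguments give relaxation gaps of order $N^{-2}$ [11, 12]. Exponents of the form $1+r/D$ are known for randomized quadrature [13, 14] and for squared energy distances to regular measures [15].

Several ingredients of our proofs have earlier sources. Stratification along a Hilbert curve is used in [16, 17]. Rounding by a martingale that preserves linear constraints is the idea of the cube method [18]. Local preservation of moments is the idea of recombination [19]. Auerbach bases are used to control sampling weights in [20].

**Contribution.**

- We replace the master equation hypothesis by conditions on $G$ alone, and obtain particle errors smaller than $1/N$ uniformly in $\varepsilon$.
- We construct a sampling law that attains the rate $R_N$ for non-convex functionals and has density at most $e^{cN}$ with respect to $(\mu^*)^{\otimes N}$. This density bound is what reduces $d$ to $d-\beta$ in (1.8).
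- We prove lower bounds jointly in $N$ and $\varepsilon$.

**Organization of the paper.** Section 2 proves the upper bounds, treating first the particle approximation and then the regularization. Section 3 gives the examples behind the lower bounds, and Section 4 concludes. The sampling law is constructed in Appendix A.

## 2 Optimization over probability measures: convergence analysis

Let $S=\operatorname{supp}\mu^*$, let $\|\Delta\|=|\Delta|(\mathbb R^d)$ for a signed measure $\Delta$, and let $\Pi_m$ be the space of polynomials of degree at most $m$. We call $\Delta$ *$(h,m)$-balanced* if it is carried by a cube of side $h$ and $\int p\,d\Delta=0$ for all $p\in\Pi_m$. For $t\in[0,1]$, set
$$\Lambda^G_t(\mu,\nu)=(1-t)G(\mu)+tG(\nu)-G\big((1-t)\mu+t\nu\big).$$

**Assumption 2.1.** There are $L>0$ and $\alpha\in(0,2]$ such that, for all square-integrable $X,Y$,
$$G(\mathcal L(X+Y))+G(\mathcal L(X-Y))-2G(\mathcal L(X))\le2L\|Y\|_{L^2}^\alpha .$$

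**Assumption 2.2.** There are $K,r>0$ and an integer $m\ge0$ such that, for all $\mu,\nu\in\mathcal P(S)$ and $t\in[0,1]$:

(a) $\Lambda^G_t(\mu,\nu)\le\frac K2t(1-t)\|\mu-\nu\|^2$;

(b) $\Lambda^G_t(\mu,\nu)\le\frac K2t(1-t)h^r\|\mu-\nu\|^2$ whenever $\mu-\nu$ is $(h,m)$-balanced and $h\le1$.

**Assumption 2.3.** There are $A\ge1$, $\beta\in[0,d]$ and $D\in(0,d]$ such that:

(a) $\mu^*(B(x,h))\le Ah^\beta$ for all $x\in\mathbb R^d$ and $h>0$;

(b) $S$ is compact and meets at most $A2^{jD}$ half-open dyadic cubes of side $2^{-j}$, for every $j\ge0$.

Assumption 2.3(a) always holds with $\beta=0$ and $A=1$.

**Remark 2.1.** Suppose that the second linear functional derivative of $G$ is bounded in $C^{m,r-m}(\mathbb R^{2d})$, where $m=\lceil r\rceil-1$, uniformly over $\mathcal P(S)$. Then Assumption 2.2 holds. Indeed,
$$\frac{d^2}{dt^2}G(\mu+t\Delta)=\iint\frac{\delta^2G}{\delta\mu^2}(\mu+t\Delta)(x,y)\,\Delta(dx)\Delta(dy).$$
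If $\Delta$ is $(h,m)$-balanced, then $\Delta\otimes\Delta$ annihilates the Taylor polynomial of degree $m$ of the kernel, and the remainder is $O(h^r)$.

Assumptions 2.1 and 2.2 also pass to finite minima: apply them to a functional that attains the minimum at the intermediate measure. They therefore allow non-differentiable objectives, even for $\alpha=2$ and arbitrarily large $r$.

### 2.1 Finite particle approximation

**Lemma 2.1.** *Condition (1.5) implies Assumption 2.1 with $\alpha=2$ and $L=K$. It also implies*
$$\Lambda^G_t(\mu,\nu)\le\tfrac K2t(1-t)\mathcal W_1(\mu,\nu)^2,\qquad\mu,\nu\in\mathcal P_2(\mathbb R^d). \tag{2.1}$$

*Proof.* The gradient of $X\mapsto G(\mathcal L(X))$ is $2K$-Lipschitz on $L^2$, which gives the first claim.

Let $(X,Y)$ be a $\mathcal W_1$-optimal coupling of $\mu$ and $\nu$, and let $U$ be independent and uniform on $[0,1]$. The variable $X_t=X+\mathbf 1_{\{U\le t\}}(Y-X)$ has law $\mu_t=(1-t)\mu+t\nu$. Integrate the gradient along the segment from $X_t$ to $X_{t+\delta}$. All laws on this segment are within $\mathcal W_1$-distance $|\delta|\,\mathbb E|Y-X|$ of $\mu_t$. Dividing by $\delta$ and using (1.5), we obtain
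$$\frac d{dt}G(\mu_t)=\int_0^1\mathbb E\big[\partial_\mu G(\mu_t)(X+s(Y-X))\cdot(Y-X)\big]\,ds .$$
By (1.5), this derivative is Lipschitz in $t$ with constant $K\mathcal W_1(\mu,\nu)^2$. This proves (2.1). ∎

**Lemma 2.2.** *Let $\eta$ be a random element of $\mathcal P_2(\mathbb R^d)$ with finitely many values and mean $\bar\eta$. Let $\mathcal C$ be the convex hull of these values, and let $\|\cdot\|_*$ be a norm on the span of $\mathcal C-\mathcal C$. If $\kappa\ge0$ and $\Lambda^G_t(\mu,\nu)\le\frac\kappa2t(1-t)\|\mu-\nu\|_*^2$ on $\mathcal C$, then*
$$\mathbb EG(\eta)\le G(\bar\eta)+\tfrac\kappa2\,\mathbb E\|\eta-\bar\eta\|_*^2 .$$

*Proof.* The span is finite-dimensional, so it carries a Euclidean norm $|\cdot|\ge\|\cdot\|_*$. The function $G-\frac\kappa2|\cdot-\bar\eta|^2$ is concave on $\mathcal C$. With $\eta_t=\bar\eta+t(\eta-\bar\eta)$, Jensen's inequality gives $\mathbb EG(\eta_t)\le G(\bar\eta)+O(t^2)$. The hypothesis also gives
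$$(1-t)G(\bar\eta)+t\,\mathbb EG(\eta)\le\mathbb EG(\eta_t)+\tfrac\kappa2t(1-t)\,\mathbb E\|\eta-\bar\eta\|_*^2 .$$
Combine the two inequalities, divide by $t$, and let $t\downarrow0$. ∎

Let $\mathcal A_N(\mu,c)$ be the set of probability measures $P$ on $(\mathbb R^d)^N$ that have all marginals equal to $\mu$ and satisfy $P\le e^{cN}\mu^{\otimes N}$. A superscript "sym" denotes the average over all permutations of the $N$ coordinates. If nonnegative measures $\lambda_k$ satisfy $\sum_{k=1}^N\lambda_k\le N\mu$, then expanding the tensor power gives
$$(\lambda_1\otimes\dots\otimes\lambda_N)^{\rm sym}\le\frac1{N!}\Big(\sum_k\lambda_k\Big)^{\otimes N}\le\frac{N^N}{N!}\mu^{\otimes N}\le e^N\mu^{\otimes N}. \tag{2.2}$$

**Theorem 2.3 (Stratified sampling).** *For each $\mu\in\mathcal P_2(\mathbb R^d)$ there is $P\in\mathcal A_N(\mu,1)$ such that $\mathbf X\sim P$ satisfies $\mathbb E\,\mathcal W_2(\mu^N_{\mathbf X},\mu)^2\le2e_N(\mu)^2$. If (2.1) holds, then also*
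$$\mathbb EG(\mu^N_{\mathbf X})\le G(\mu)+\frac KNe_N(\mu)^2 .$$

*Proof.* **Step 1.** Disintegrate an optimal coupling between $\mu$ and an empirical measure attaining $e_N(\mu)$. This gives probability measures $\mu_i$ with
$$\mu=\frac1N\sum_i\mu_i,\qquad\frac1N\sum_i\operatorname{Var}(\mu_i)\le e_N(\mu)^2 .$$
Take independent $X_i\sim\mu_i$, and let $P$ be the symmetrization of their joint law. Symmetrization does not change the law of $\mu^N_{\mathbf X}$, and $P\in\mathcal A_N(\mu,1)$ by (2.2). Since
$$\mathbb E\,\mathcal W_1(\delta_{X_i},\mu_i)^2\le\mathbb E\,\mathcal W_2(\delta_{X_i},\mu_i)^2=2\operatorname{Var}(\mu_i), \tag{2.3}$$
the first claim follows from the joint convexity of $\mathcal W_2^2$.

**Step 2.** Suppose first that the $\mu_i$ have finite support. The measures
$$\eta_k=\frac1N\Big(\sum_{i\le k}\delta_{X_i}+\sum_{i>k}\mu_i\Big)$$
form a martingale with increments $(\delta_{X_k}-\mu_k)/N$. Apply Lemma 2.2 conditionally at each step, with the Kantorovich–Rubinstein norm. By (2.3),
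$$\mathbb EG(\mu^N_{\mathbf X})\le G(\mu)+\frac K{N^2}\sum_i\operatorname{Var}(\mu_i). \tag{2.4}$$

In general, apply (2.4) to the variables $T_n(X_i)$, where $T_n$ is Borel with finite range, $T_n(x)\to x$ and $|T_n(x)|\le|x|$. Their laws converge to the $\mu_i$ in $\mathcal W_2$. Since $G$ is continuous and bounded below, Fatou's lemma gives (2.4) in the limit. ∎

The next estimates are standard; compare [16, 17].

**Lemma 2.4.** *For $\mu\in\mathcal P_2(\mathbb R^d)$, we have $e_N(\mu)^2\le\operatorname{Var}(\mu)$ and $e_N(\mu)\to0$. If $\mu$ is supported in $[0,1]^d$, then $e_N(\mu)^2\le C_dN^{-\min\{1,2/d\}}$.*

*Proof.* Placing all points at the mean gives the first claim. The law of large numbers in $\mathcal W_2$ gives the second.

For the third, let $\Psi:[0,1]\to[0,1]^d$ be the Hilbert curve, which is onto and $1/d$-Hölder. It has the Borel right inverse $x\mapsto\min\Psi^{-1}(x)$. Hence $\mu$ is the image of Lebesgue measure under $\Psi\circ\chi$ for some nondecreasing $\chi:[0,1]\to[0,1]$. Put $y_i=\Psi(\chi(i/N))$ and $a_i=\chi(i/N)-\chi((i-1)/N)$. Since $\sum_ia_i\le1$,
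$$\mathcal W_2(\mu,\mu^N_{\mathbf y})^2\le\frac{C_d}N\sum_ia_i^{2/d}\le C_dN^{-\min\{1,2/d\}}.\qquad∎$$

To benefit from higher regularity, the particles must compensate each other's errors in all moments up to order $m$. The following theorem does this while keeping a density bound. It is proved in Appendix A.

**Theorem 2.5 (Balanced sampling).** *Under Assumptions 2.2 and 2.3(b), there are constants $c,C$, depending only on $d,m,r,D,A$, such that for every $N$ some $P\in\mathcal A_N(\mu^*,c)$ satisfies*
$$\int G(\mu^N_{\mathbf y})\,P(d\mathbf y)\le G(\mu^*)+CKR_N .$$

### 2.2 Regularization error

Assumption 2.3(a) implies that, for all $x$ and $\sigma>0$,
$$\int e^{-|x-y|^2/(2\sigma^2)}\mu^*(dy)=\int_0^\infty\mu^*(B(x,\sigma u))\,ue^{-u^2/2}du\le A_\beta\sigma^\beta, \tag{2.5}$$
where $A_\beta=A2^{\beta/2}\Gamma(1+\beta/2)$.

**Theorem 2.6.** *Under Assumptions 2.1 and 2.3(a), every $P\in\mathcal A_N(\mu^*,c)$ satisfies*
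$$\mathcal E_{N,\varepsilon}\le\int G(\mu^N_{\mathbf y})P(d\mathbf y)-\mathcal V_0+\frac{d-\beta}\alpha\varepsilon\ln\frac1\varepsilon+\varepsilon\Big(c+\ln A_\beta+Ld^{\alpha/2}+\frac{d+M_2(\mathbf x)}2\Big).$$

*Proof.* Let $\mathbf X\sim P$, let $\mathbf Z$ be an independent standard Gaussian vector, and put $\mathbf Y=\mathbf X+\sigma\mathbf Z$ with $\sigma\in(0,1]$.

**Step 1.** For fixed $\mathbf X$ and $\mathbf Z$, apply Assumption 2.1 to $(X_I,\sigma Z_I)$, where $I$ is uniform on $\{1,\dots,N\}$. The symmetry of $\mathbf Z$ and Jensen's inequality give
$$\mathbb EG(\mu^N_{\mathbf Y})\le\mathbb EG(\mu^N_{\mathbf X})+L\,\mathbb E\big[(\sigma^2|\mathbf Z|^2/N)^{\alpha/2}\big]\le\mathbb EG(\mu^N_{\mathbf X})+Ld^{\alpha/2}\sigma^\alpha .$$

**Step 2.** By (2.5) and $P\le e^{cN}(\mu^*)^{\otimes N}$, the density of $\mathbf Y$ is at most
$$\bar q=\big(e^c(2\pi)^{-d/2}A_\beta\,\sigma^{\beta-d}\big)^N .$$
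The integral in (1.2) is therefore at least
$$\bar q^{\,-1}\,\mathbb E\big[e^{-NG(\mu^N_{\mathbf Y})/\varepsilon}\gamma_{\mathbf x}(\mathbf Y)\big].$$
Since all marginals of $P$ equal $\mu^*$,
$$-\mathbb E\ln\gamma_{\mathbf x}(\mathbf Y)=\frac N2\big(d\ln(2\pi)+M_2(\mathbf x)+d\sigma^2\big).$$
Jensen's inequality now yields
$$\frac1Nv^N_\varepsilon(0,\mathbf x)\le\mathbb EG(\mu^N_{\mathbf Y})+\varepsilon\Big(c+\ln A_\beta+(d-\beta)\ln\frac1\sigma+\frac{M_2(\mathbf x)+d\sigma^2}2\Big).$$
Insert Step 1 and choose $\sigma=\varepsilon^{1/\alpha}$. ∎

*Proof of Theorem 1.2 and of the upper bounds in Theorem 1.1.* Theorems 2.5 and 2.6 give (1.8).

For (1.6), use Lemma 2.1 and Theorem 2.3, and then Theorem 2.6 with $\alpha=2$, $L=K$, $\beta=0$ and $A=c=1$. Lemma 2.4 gives the assertions on the particle error. It also gives the upper bound in (1.7), where $M_2(0)\le d$. ∎

**Corollary 2.7 (Hölder objectives).** *Suppose that $|G(\mu)-G(\nu)|\le L\mathcal W_2(\mu,\nu)^\alpha$ with $\alpha\in(0,1]$, and that Assumption 2.3(a) holds. Then*
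$$\mathcal E_{N,\varepsilon}\le2^{\alpha/2}L\,e_N(\mu^*)^\alpha+\frac{d-\beta}\alpha\varepsilon\ln\frac1\varepsilon+\varepsilon\Big(1+\ln A_\beta+Ld^{\alpha/2}+\frac{d+M_2(\mathbf x)}2\Big).$$

*Proof.* Hölder continuity implies Assumption 2.1. Combine Theorem 2.6 with the first claim of Theorem 2.3. ∎

The objective $L\mathcal W_2(\cdot,\mu^*)^\alpha$ has $\mathcal E_{N,\varepsilon}\ge Le_N(\mu^*)^\alpha$. So this particle term is optimal, and Hölder continuity alone cannot give an $o(1/N)$ bound.

**Remark 2.2.** These estimates also control the output of the method. The optimally controlled terminal configuration has the Gibbs density
$$\exp\big((v^N_\varepsilon(0,\mathbf x)-NG(\mu^N_{\mathbf y}))/\varepsilon\big)\,\gamma_{\mathbf x}(\mathbf y).$$
On the event $\{G(\mu^N_{\mathbf y})-\mathcal V_0\ge\mathcal E_{N,\varepsilon}+\varepsilon u/N\}$, this density is at most $e^{-u}\gamma_{\mathbf x}$. The event therefore has probability at most $e^{-u}$.

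**Remark 2.3.** For fixed $\varepsilon$, the difference $v^N_\varepsilon/N-\mathcal V_\varepsilon$ can be of exact order $1/N$. For example, if $G(\mu)=\frac12|\int y\,d\mu|^2$ and $\mathbf x=0$, then $\mathcal V_\varepsilon(0,\delta_0)=0$ and $v^N_\varepsilon/N=\frac{d\varepsilon}{2N}\ln(1+1/\varepsilon)$. In our bounds on the total error, such a contribution is absorbed by the regularization term.

## 3 Optimality of the rates, with examples

Fix $\alpha\in(0,2]$, $r>\alpha$ and $m=\lfloor r\rfloor$, and let $\mu^*$ be $D$-regular. A packing argument shows that $S$ is covered by $O(h^{-D})$ balls of radius $h\le1$. Assumption 2.3 thus holds with $\beta=D$ and a suitable $A$.

We call a functional $H$ a *block of scale $s\in(0,1]$*, with constant $C_0$, if:

1. $0\le H\le C_0$ and $H(\mu^*)=0$;
2. $H$ satisfies (1.5) with $K=C_0s^{-2}$;
3. $\Lambda^H_t(\mu,\nu)\le C_0t(1-t)\|\mu-\nu\|^2$ for all $\mu,\nu$, and the same bound holds with the extra factor $(h/s)^{m+1}$ when $\mu-\nu$ is $(h,m)$-balanced.

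We will check the last property by Taylor's formula. If the derivatives of order $m+1$ of $\phi$ are $O(s^{-m-1})$ and $\Delta$ is $(h,m)$-balanced, then
$$\Big|\int\phi\,d\Delta\Big|\le C(h/s)^{m+1}\|\Delta\| . \tag{3.1}$$

**Lemma 3.1.** *Let $\tau\in(0,1)$, and let $H_j$, $j\ge0$, be blocks of scale $\tau^j$ with a common constant. Put*
$$G_1=\sum_{j\ge0}\tau^{jr}H_j,\qquad G(\mu)=G_1(\mu)+\int\operatorname{dist}(y,S)^\alpha\mu(dy).$$
*Then $G$ is continuous, $\min G=G(\mu^*)=0$, and Assumptions 2.1 and 2.2 hold. For $\mathbf x=(x_0,\dots,x_0)$,*
$$\mathcal E_{N,\varepsilon}\ge\inf_{\mathbf y}G_1(\mu^N_{\mathbf y})+\varepsilon\max\Big\{\frac{d-D}\alpha\ln\frac1\varepsilon-C,\ c\Big\}.$$

*Proof.* **Step 1.** The series converges uniformly, so $G$ is continuous. All its terms are nonnegative and vanish at $\mu^*$.

Since $\alpha\le2$,
$$|u+w|^\alpha+|u-w|^\alpha\le2(|u|^2+|w|^2)^{\alpha/2}\le2|u|^\alpha+2|w|^\alpha .$$
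Measuring distances from a nearest point of $S$, we see that the integral term satisfies Assumption 2.1 with $L=1$. By Lemma 2.1, the second difference of $H_j$ is at most
$$C\min\{1,\tau^{-2j}\|Y\|_{L^2}^2\}\le C\tau^{-\alpha j}\|Y\|_{L^2}^\alpha.$$
Summation proves Assumption 2.1, because $r>\alpha$.

The integral term is linear in $\mu$ and does not contribute to $\Lambda^G_t$. Since $m+1>r$,
$$\sum_j\tau^{jr}\min\{1,(h/\tau^j)^{m+1}\}\le Ch^r.$$
This proves Assumption 2.2.

**Step 2.** Bounding $G_1$ below by its infimum in (1.2) gives
$$\mathcal E_{N,\varepsilon}\ge\inf_{\mathbf y}G_1(\mu^N_{\mathbf y})+\varepsilon I(\varepsilon),\qquad I(\varepsilon)=-\ln\mathbb E\,e^{-\operatorname{dist}(x_0+Z,S)^\alpha/\varepsilon},$$
where $Z\sim\mathcal N(0,I_d)$. We have $I(\varepsilon)\ge I(1)>0$. The covering bound gives $\mathbb P(\operatorname{dist}(x_0+Z,S)\le h)\le Ch^{d-D}$ for all $h>0$. Therefore
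$$e^{-I(\varepsilon)}=\int_0^\infty\mathbb P\big(\operatorname{dist}(x_0+Z,S)\le(\varepsilon u)^{1/\alpha}\big)e^{-u}du\le C\varepsilon^{(d-D)/\alpha}.\qquad∎$$

To prove Theorem 1.3, it remains to choose blocks with $\inf_{\mathbf y}G_1(\mu^N_{\mathbf y})\ge cR_N$.

**Example 3.2 (Gaussian interactions, $r<D$).** Let $k_s(z)=e^{-|z|^2/(2s^2)}$ and
$$F_s(\mu)=\iint k_s(x-y)\,(\mu-\mu^*)(dx)\,(\mu-\mu^*)(dy).$$
The kernel is positive definite with values in $[0,1]$, so $0\le F_s\le2$. We have
$$\partial_\mu F_s(\mu)(x)=2\int\nabla k_s(x-y)(\mu-\mu^*)(dy),\qquad|\nabla^2k_s|_{op}\le s^{-2}.$$
Thus (1.5) holds with $K=4s^{-2}$. For $\Delta=\mu-\nu$,
$$\Lambda^{F_s}_t(\mu,\nu)=t(1-t)\iint k_s(x-y)\Delta(dx)\Delta(dy).$$
By (3.1), $F_s$ is a block of scale $s$, with a constant independent of $s$.

Keep only the diagonal of the particle–particle term, drop the $\mu^*\otimes\mu^*$ term, and bound the cross term by (2.5). This gives
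$$F_s(\mu^N_{\mathbf y})\ge\frac1N-2A_Ds^D\ge\frac1{2N}\qquad\text{if }4A_Ds^DN\le1 . \tag{3.2}$$
Take $\tau=1/2$ and $H_j=F_{2^{-j}}$. The first $j$ to which (3.2) applies has $2^{-j}\ge cN^{-1/D}$. Hence $G_1(\mu^N_{\mathbf y})\ge cN^{-1-r/D}$ for all $\mathbf y$, which proves Theorem 1.3(a).

**Example 3.3 (Two components, $r>D$).** Let $\psi:\mathbb R^d\to[0,1]$ be smooth and compactly supported, with $\psi\in\{0,1\}$ on $S$. Put $p=\int\psi\,d\mu^*$ and
$$U_\psi(\mu)=\int\psi(1-\psi)\,d\mu+\Big(\int\psi\,d\mu-p\Big)^2 .$$
This functional has bounded second Lions derivatives, and $\Lambda_t^{U_\psi}(\mu,\nu)=t(1-t)(\int\psi\,d(\mu-\nu))^2$. By (3.1), it is a block of scale $1$. We claim that
$$U_\psi(\mu^N_{\mathbf y})\ge\frac{\vartheta_N^2}{4N^2},\qquad\vartheta_N=\operatorname{dist}(Np,\mathbb Z). \tag{3.3}$$

To see this, let $a=\sum_i\psi(y_i)$ and $b=\sum_i\psi(y_i)(1-\psi(y_i))$. Since $\min\{\psi,1-\psi\}\le2\psi(1-\psi)$, we have $\operatorname{dist}(a,\mathbb Z)\le2b$. Hence either $b\ge\vartheta_N/4$ or $|a-Np|\ge\vartheta_N/2$. As $U_\psi(\mu^N_{\mathbf y})=b/N+(a-Np)^2/N^2$, both cases give (3.3).

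If $S$ is disconnected, we can choose $\psi$ with $0<p<1$. Then $\vartheta_N+\vartheta_{N+1}\ge\min\{p,1-p\}$. Taking $H_0=U_\psi$ and $H_j=0$ for $j\ge1$ proves Theorem 1.3(b).

**Example 3.4 (A Cantor minimizer, $r=D<d$).** Let $\tau=3^{-d/D}<1/3$. Starting from $[0,1]$, repeatedly keep the left, central and right subintervals of relative length $\tau$. Let $S$ be the $d$-fold product of the limit set.

Generation $j$ consists of $3^{dj}=\tau^{-jD}$ cubes of side $\tau^j$, at mutual distances at least $c\tau^j$. The measure $\mu^*$ that gives each of them mass $3^{-dj}$ is $D$-regular.

For each cube $Q$ of generation $j\ge1$, let $\psi_Q$ be a rescaled copy of a fixed bump function, equal to $1$ on $Q$. Choose the bump so that the supports within a generation are disjoint. Put $H_0=0$ and $H_j=\sum_QU_{\psi_Q}$, summing over generation $j$.

Disjointness gives $H_j\le9/4$ and bounds both second Lions derivatives of $H_j$ by $C\tau^{-2j}$. It also gives
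$$\sum_Q\Big(\int\psi_Q\,d\Delta\Big)^2\le\|\Delta\|\max_Q\Big|\int\psi_Q\,d\Delta\Big| .$$
By (3.1), the $H_j$ are blocks of scale $\tau^j$ with a common constant.

Take $N=(3^{dJ}+1)/2$ with $J\ge1$. For $1\le j\le J$,
$$\operatorname{dist}(N3^{-dj},\mathbb Z)=\tfrac12(1-3^{-dj})\ge\tfrac13 .$$
By (3.3), each of these $J$ generations contributes at least $1/(36N^2)$ to $G_1(\mu^N_{\mathbf y})$. Thus $G_1(\mu^N_{\mathbf y})\ge cN^{-2}\ln(eN)$, which proves Theorem 1.3(c).

*Proof of the lower bound in (1.7).* We exhibit three members of $\mathcal G$, each with minimum $0$.

First, $G(\mu)=\frac12\int|y|^2d\mu$ has $\mathcal E_{N,\varepsilon}=\frac d2\varepsilon\ln(1+1/\varepsilon)$. This also shows that the coefficient $d/2$ in (1.6) is optimal.

Second, let $\mu^*$ be uniform on $[0,1]^d$ and $s=(4A_dN)^{-1/d}$. Then $G=\frac14s^2F_s$ belongs to $\mathcal G$, and (3.2) gives $\mathcal E_{N,\varepsilon}\ge s^2/(8N)=c_dN^{-1-2/d}$.

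Third, let $z=(1,\dots,1)$, $p=1/(2N)$ and $\mu^*=(1-p)\delta_0+p\delta_z$. Fix a bump function with $\psi(0)=0$ and $\psi(z)=1$. For a small $c_d>0$ independent of $p$, the functional $c_dU_\psi$ belongs to $\mathcal G$. The proof of (3.3) did not use regularity of $\mu^*$, so $\mathcal E_{N,\varepsilon}\ge c_d/(16N^2)$.

The largest of these three lower bounds is at least their average, and (1.7) follows. ∎

## 4 Conclusion

The stochastic control method converges quantitatively without convexity and without regularity of the master equation. Under the smoothness of $G$ already implicit in [1], its particle error is $o(1/N)$ uniformly in $\varepsilon$, and (1.7) gives the exact worst-case order. Smoother interactions improve this error to $N^{-2}$, a barrier caused by rounding masses to multiples of $1/N$. The logarithm in the regularization error disappears when a minimizer has a bounded density.

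We have not determined whether the logarithm in $R_N$ is needed in general when $r=D=d$, nor the best rate for connected supports when $r>D$. The results concern the exact value (1.2) and its Gibbs law. They do not address the cost of evaluating the feedback, or singular interactions such as the logarithmic kernel.

## Appendix A. Proof of Theorem 2.5

Let $M=\dim\Pi_m$ and $n_0=4M+2$. The basic step extracts one particle from a measure of large enough mass and adjusts the remainder so that all moments up to order $m$ are preserved.

**Lemma A.1.** *Let $\rho$ be a nonnegative measure with finite support $E$ and mass $n\ge n_0$. There are a probability measure $\nu\le\rho$ and, for each $x\in\operatorname{supp}\nu$, a measure $\rho_x$ with $0\le\rho_x\le2\rho$, such that $\Delta_x=\delta_x+\rho_x-\rho$ satisfies*
$$\int\Delta_x\,\nu(dx)=0,\qquad\|\Delta_x\|\le n_0,\qquad\int p\,d\Delta_x=0\quad\text{for all }p\in\Pi_m .$$
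*In particular, $\rho_x$ has mass $n-1$.*

*Proof.* Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to $\Pi_m|_E\subset L^1(\rho)$, and extend the functionals by the Hahn–Banach theorem. We obtain a basis $p_1,\dots,p_{M'}$, with $M'\le M$, and functions $f_k$ on $E$ such that
$$\int|p_k|\,d\rho=1,\qquad|f_k|\le1,\qquad\int f_kp_l\,d\rho=\delta_{kl}.$$
The kernel $T(x,y)=\sum_kp_k(x)f_k(y)$ then satisfies
$$\int T(x,y)p(y)\rho(dy)=p(x),\qquad p\in\Pi_m,\ x\in E. \tag{A.1}$$

Let $E'=\{x\in E:\sum_k|p_k(x)|\le2M/n\}$. Markov's inequality gives $\rho(E')\ge n/2$. Therefore
$$\nu:=\rho|_{E'}/\rho(E')\le\tfrac2n\rho\le\rho .$$
For $x\in E'$, define
$$u_x(y)=T(x,y)-\int T(z,y)\,\nu(dz),\qquad\rho_x=\rho-\nu-u_x\rho .$$
Since $|u_x|\le4M/n$,
$$0\le\Big(1-\frac{4M+2}n\Big)\rho\le\rho_x\le\Big(1+\frac{4M}n\Big)\rho\le2\rho .$$
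Finally, $\Delta_x=\delta_x-\nu-u_x\rho$ has $\nu$-mean zero and norm at most $2+4M$. It annihilates $\Pi_m$ by (A.1). ∎

*Proof of Theorem 2.5.* Steps 1–4 prove the assertion with $\mu^*$ replaced by any finitely supported $\mu\in\mathcal P(S)$, with constants independent of $\mu$. All random variables in these steps take finitely many values.

**Step 1: construction.** Let $J$ be the least nonnegative integer with $2^{JD}\ge N$, so that $2^{JD}\le2^DN$. Put $g=2^{d+1}$.

For each dyadic cube $Q$ of side $2^{-J}$ with $\mu(Q)>0$, write $N\mu|_Q$ as a sum of $\lceil N\mu(Q)\rceil$ identical measures. We call these measures *packets* and assign them to $Q$. Each has mass at most $1$.

At the start of stage $\ell=0,\dots,J$, every packet has mass less than $n_0$. It is assigned to a dyadic cube of side $2^{-(J-\ell)}$ that carries it. In each such cube, do the following.

1. Arrange the packets in groups of $g$, with at most one smaller group.
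2. Add the packets of each group to form a measure $\rho$.
3. While $\rho$ has mass at least $n_0$, apply Lemma A.1, draw a particle $X\sim\nu$, and replace $\rho$ by $\rho_X$.
4. Regard the remainder of each group as one packet, and assign it to the parent cube.

At the final stage $\ell=J+1$, add all remaining packets to form a single group with measure $\rho$. Its mass $n$ is a positive integer, because the initial mass was $N$, each extraction removed exactly one unit, and packets have positive mass. Draw $n$ independent particles from $\nu=\rho/n$. Each draw replaces one copy of $\nu$ by a Dirac mass.

This produces particles $X_1,\dots,X_N$. All masses in the procedure are deterministic, so the groups and the order of extraction can be fixed in advance. In particular, the stage $\ell_k$ and the group $v_k$ that produce $X_k$ are deterministic.

**Step 2: counting.** Let $a_\ell$ be the number of packets at the start of stage $\ell$. By Assumption 2.3(b),
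$$a_0\le N+A2^{JD}\le2A2^{JD},\qquad a_{\ell+1}\le a_\ell/g+A2^{(J-\ell)D}\quad(0\le\ell\le J).$$
Since $2^{1+D}\le g$, induction gives $a_\ell\le gA2^{(J-\ell)D}$ for $0\le\ell\le J+1$.

Put $b=n_0gA$. The number $N_\ell$ of particles drawn at stage $\ell$ is at most the available mass. Hence
$$N_\ell\le b\,2^{(J-\ell)D},\qquad0\le\ell\le J+1. \tag{A.2}$$
Every group, including the final one, produces at most $b$ particles.

**Step 3: the objective.** After $k$ draws, let $N\eta_k$ be the sum of $\delta_{X_1},\dots,\delta_{X_k}$ and all remaining measures. By Lemma A.1 and the rule for the final stage, $(\eta_k)$ is a martingale in $\mathcal P(S)$. It starts at $\eta_0=\mu$ and ends at $\eta_N=\mu^N_{\mathbf X}$.

Consider a draw at stage $\ell\le J$, conditionally on the past. The possible increments have norm at most $n_0/N$, and all their linear combinations are $(2^{-(J-\ell)},m)$-balanced. By Lemma 2.2 and Assumption 2.2(b), this draw increases $\mathbb EG(\eta_k)$ by at most
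$$\tfrac12Kn_0^2\,2^{-(J-\ell)r}N^{-2}.$$
At the final stage the increments have norm at most $2/N$. By Assumption 2.2(a), each such draw increases the expectation by at most $2KN^{-2}$. Summing and using (A.2), we obtain
$$\mathbb EG(\mu^N_{\mathbf X})-G(\mu)\le\frac{Kb}{N^2}\Big(2+\frac{n_0^2}2\sum_{j=0}^J2^{j(D-r)}\Big)\le CKR_N . \tag{A.3}$$

**Step 4: the density.** For a group $v$, let $\rho^0_v$ be the sum of the initial packets from which it descends. This measure is deterministic. At each stage, the measures $\rho^0_v$ sum to $N\mu$.

An extraction multiplies the measure of a group pointwise by at most $2$, and each group makes at most $b$ extractions. By induction on $\ell$, the measure of a group $v$ is at most $2^{b(\ell+1)}\rho^0_v$ throughout stage $\ell$. Every sampling law satisfies $\nu\le\rho$, so
$$\mathcal L(X_k\mid X_1,\dots,X_{k-1})\le2^{b(\ell_k+1)}\rho^0_{v_k}. \tag{A.4}$$

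Define the deterministic measures $\lambda_k=b^{-1}2^{-(\ell_k+1)}\rho^0_{v_k}$. Each group occurs at most $b$ times among the $v_k$, and therefore
$$\sum_k\lambda_k\le\sum_{\ell\ge0}2^{-\ell-1}N\mu=N\mu .$$
Multiplying the bounds (A.4) gives
$$\mathcal L(\mathbf X)\le b^N\,2^{(b+1)\sum_k(\ell_k+1)}\,\lambda_1\otimes\dots\otimes\lambda_N .$$
By (A.2),
$$\sum_k(\ell_k+1)\le b\,2^{JD}\sum_{\ell\ge0}(\ell+1)2^{-\ell D}\le\frac{b\,2^D}{(1-2^{-D})^2}\,N .$$
Inequality (2.2) now shows that $P=\mathcal L(\mathbf X)^{\rm sym}$ satisfies $P\le e^{cN}\mu^{\otimes N}$, with $c=c(d,m,D,A)$. Its marginals equal $\mathbb E\eta_N=\mu$. Thus $P\in\mathcal A_N(\mu,c)$, and (A.3) holds under $P$.

**Step 5: general minimizers.** Partition $S$ into finitely many Borel sets $B_i$ of diameter at most $\delta$, and discard those of $\mu^*$-measure zero. Choose $z_i\in B_i$, and apply Steps 1–4 to $\mu=\sum_i\mu^*(B_i)\delta_{z_i}$.

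Independently replace each particle at $z_i$ by a sample from $\mu^*(\,\cdot\mid B_i)$. This Markov kernel maps $\mu$ to $\mu^*$ and preserves inequalities between measures. The resulting law therefore belongs to $\mathcal A_N(\mu^*,c)$.

The empirical measure moves by at most $\delta$ in $\mathcal W_2$, and $\mathcal W_2(\mu,\mu^*)\le\delta$. Since $G$ is uniformly continuous on the compact set $\mathcal P(S)$, we can choose $\delta$ so that the additional error in (A.3) is at most $KN^{-2}\le KR_N$. ∎
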